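# THE INVERSE k-MAX PROBLEM WITH DISJOINT FEASIBLE SETS IN O(n^{5/4}) TIME

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse k-max problem asks for the cheapest bounded change of n weights after which a prescribed set has the smallest k-th largest weight in an explicitly listed family. For pairwise disjoint competing sets and weighted ℓ₁ cost, Nhan, Nguyen, Hung and Toan stated an O(n² log n) time bound. We show that the convexity claim behind their algorithm fails, and we solve the same problem deterministically in O(n^{5/4}) time and O(n) space. If N points in the plane have at most N^{1+o(1)} halving lines, as announced in a recent preprint of Gu, the same algorithm runs in O(n^{1+ε}) time for every ε > 0. Both bounds extend to the weighted Hamming distance. We also prove an Ω(n log n) lower bound for algebraic computation trees.

**Keywords:** Inverse optimization, k-max, levels in arrangements, prune and search.

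**MSC:** 90C27, 68Q25, 52C30.

## 1. INTRODUCTION

In inverse optimization a feasible solution is given, and one seeks the cheapest change of the data that makes it optimal. The subject goes back to the work of Burton and Toint [1] on shortest paths, and Heuberger [2] surveys its classical results. Inverse bottleneck problems were studied by Guan and Zhang [3], among others. The k-max objective, considered by Gorski and Ruzika [4], replaces the largest weight of a solution by the k-th largest.

Nhan et al. [5] introduced the inverse k-max problem and showed that it is NP-hard. Their main theorem [5, Theorem 7] gives the time bound O(n² log n) when the competitors of the prescribed set are pairwise disjoint. We know of no later improvement. Three facts lead us to reconsider this case.

1. The algorithm of [5] is a binary search on a cost function that is claimed to be convex. The function is not convex, and the search can discard the optimum (Example 3).

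2. The cost function is governed by levels in arrangements of piecewise affine functions. Tracing these levels and applying Dey's bound [6] leads to the exponent 4/3. That bound also holds for pseudolines, where Holmsen and Lee [7] found levels of size Ω(n^{1.27}). Hence tracing cannot reach the exponent 5/4 through any bound valid for pseudolines.

3. For straight lines, a 2026 preprint [8] lowers Dey's exponent by an unspecified constant, and a preprint of Gu [9] announces the exponent 1 + o(1). These bounds do not apply directly here, because limits on the modifications make our functions discontinuous.

We evaluate the cost at O(n) points without tracing the levels. For disjoint competitors this gives an unconditional O(n^{5/4}) algorithm (Theorem 7). We then transfer bounds from lines to piecewise affine functions, and deduce that the algorithm is almost linear if Gu's bound holds (Theorem 9). No other result of the paper depends on that bound.

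Several ingredients are borrowed. Proposition 4 is Dey's bound for several levels, and its proof adapts his argument, with the concave chains of Agarwal et al. [10], to polygonal curves. Discarding lines inside a slab is an idea from ham-sandwich algorithms [11]. Controlling a level through the band around it goes back to [12] and is used in [13, 14].

Section 2 reduces the problem to a search over thresholds and gives the lower bound. Section 3 develops the algorithm and its two analyses.

## 2. PROBLEM SETTING AND COMPLEXITY

Let E be a set of n elements with weights w(e) > 0, unit costs c(e) ≥ 0 and bounds l(e) ≤ w(e) ≤ u(e). We are given lists F₀, F₁, …, F_p of subsets of E, each with at least k elements. Throughout, **F₁, …, F_p are pairwise disjoint**, while F₀ may meet them, as in [5, Section 3]. Unlike [5], we allow the sets to have different sizes. Arithmetic operations and comparisons on real numbers take unit time.

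For new weights w̃, let K̃(F) be the k-th largest weight in F. The *inverse k-max problem* is to choose positive weights w̃(e) ∈ [l(e), u(e)] such that K̃(F₀) ≤ K̃(F_i) for all i, at minimum cost Σ_e c(e)|w̃(e) − w(e)|.

As in [5], we use a threshold t. The costs of bringing e to a weight at most t, or at least t, are

$$
f_e^-(t)=\begin{cases}\infty,&t<l(e),\\ c(e)(w(e)-t),&l(e)\le t<w(e),\\ 0,&t\ge w(e),\end{cases}
\qquad
f_e^+(t)=\begin{cases}0,&t\le w(e),\\ c(e)(t-w(e)),&w(e)<t\le u(e),\\ \infty,&t>u(e).\end{cases}
$$

Let C₀(t) be the sum of the |F₀| − k + 1 smallest values f_e⁻(t) with e ∈ F₀. For i ≥ 1, let C_i(t) be the sum of the k smallest values f_e⁺(t) with e ∈ F_i. Put

$$
C=C_0+C_1+\dots+C_p,\qquad T=\{l(e),w(e),u(e):e\in E\}\cap[w_{\min},w_{\max}],
$$

where w_min and w_max are the smallest and largest weights.

**Theorem 1.** *The optimal cost equals min_{t∈ℝ} C(t) = min_{t∈T} C(t), where ∞ means that the problem is infeasible. Given a minimizer in T, optimal weights can be found in O(n) time.*

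*Proof.* Let w̃ be feasible and put t = K̃(F₀). Then |F₀| − k + 1 elements of F₀ have new weight at most t, and k elements of each F_i, i ≥ 1, have new weight at least t. Each of the former costs at least f_e⁻(t), and each of the latter at least f_e⁺(t). No element is charged a positive amount twice, because F₁, …, F_p are disjoint and f_e⁻(t), f_e⁺(t) are never both positive. So w̃ costs at least C(t).

Conversely, let t ∈ T with C(t) < ∞. Find sets X_i ⊆ F_i attaining the sums C_i(t) by linear-time selection [15]. Lower to t the elements of X₀ that are heavier than t. Raise to t the elements of X₁, …, X_p that are lighter than t. The new weights are positive, respect the bounds and cost C(t). Moreover, K̃(F₀) ≤ t ≤ K̃(F_i) for i ≥ 1.

It remains to compare T with ℝ. The function C is nonincreasing for t ≤ w_min and nondecreasing for t ≥ w_max. Suppose that t lies strictly between consecutive points t′, t″ of T and that C(t) < ∞. Fix sets X_i attaining C(t), and let φ be the sum of their cost functions. Then C ≤ φ and C(t) = φ(t). The function φ is affine on (t′, t″), and its values at the two ends do not exceed its limits there. Hence min{C(t′), C(t″)} ≤ C(t). □

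The lower bound follows from a standard parabola construction.

**Theorem 2.** *An algebraic computation tree that computes the optimal cost has depth Ω(n log n), even if k = p = 1 and F₀ ∩ F₁ = ∅.*

*Proof.* Let n = 2m, x ∈ [0, m−1]^m, G = 2m² + m and L = 7m². Give the elements of F₀ the weights L, L−1, …, L−m+1 and unit cost 2. Give the i-th element of F₁ the unit cost 2x_i + 1 and the weight L − (G + x_i²)/(2x_i + 1), which lies in [L − 3m², L − m]. Allow changes of up to 3m², so that the bounds play no role on [w_min, w_max].

Write t = L − y. For 0 ≤ y ≤ m, the function C₀ interpolates y² + y linearly between the integers, and C₁ = G + min_i (x_i² − (2x_i + 1)y). Thus

$$
C\ge G+\min_i\,(y-x_i)^2,
$$

with equality exactly when y is an integer. For y > m the function C is nondecreasing in y, since C₀ has slope 2m and C₁ has slope at least −(2m − 1).

So the optimum exceeds G exactly when no x_i is an integer. These vectors x form a set with (m−1)^m connected components. By Ben-Or's theorem [16], deciding membership in a subset of ℝ^m with N components requires depth Ω(log N − m). □

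## 3. FASTER ALGORITHMS FOR DISJOINT FEASIBLE SETS

### 3.1. Properties of the Cost Function

We first show that C need not be convex, contrary to [5, Proposition 6].

**Example 3.** Let k = 1, F₀ = {e₁, e₂} and F₁ = {e₃, e₄}, with weights 5, 4, 1, 3 and unit costs 3, 1, 2, 6. Every weight may increase by up to 4. Only e₁ and e₂ may decrease, by up to 2. On [3, 5],

$$
C(t)=3(5-t)+\max\{4-t,0\}+\min\{2(t-1),\,6(t-3)\}.
$$

Hence C(3) = 7, C(4) = 9 and C(5) = 8. Step 1 of the algorithm in [5] searches {3, 4, 5}. It compares C(4) with C(5) and discards the optimal threshold 3.

We shall therefore evaluate C on all of T. For this we need some terminology, which applies to any finite set T ⊂ ℝ.

A *gap* is a pair of consecutive points of T. A *system* is a finite family (f_e)_{e∈F} of real functions on T. Each function comes with a partition of T into intervals and an affine formula on each part. It has a *break* at every gap that separates two parts. A break is *in* an interval J if both points of its gap belong to J.

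At t ∈ T, order F by the values f_e(t), resolving ties by a fixed numbering. This amounts to adding iη to the i-th function for a sufficiently small η > 0. Consequently:

**(P)** If two elements have no break in J and one precedes the other at both ends of J, then it does so throughout J.

Let S_h(t) be the set of the first h elements at t. It is empty for h ≤ 0 and equals F for h ≥ |F|. Define

$$
\delta_h(a,b)=|S_h(b)\setminus S_h(a)|,\qquad V_h(J)=\sum_{\text{gaps }(t,t')\text{ in }J}\delta_h(t,t'),\qquad V_h=V_h(T).
$$

If J has ends a and b, then δ_h(a,b) ≤ V_h(J). Also |δ_{h+1}(a,b) − δ_h(a,b)| ≤ 1.

**Proposition 4.** *For a system of m functions with at most 2m breaks and any set Q of q integers, Σ_{h∈Q} V_h = O(m^{4/3} q^{2/3}).*

*Proof.* We may assume |T| ≥ 2 and Q ⊆ {1, …, m−1}. Remove ties as above, and join the parts of each function across its breaks by straight segments. After merging consecutive collinear segments, we have m continuous polygonal curves with ν ≤ 5m segments in all.

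Perturb the supporting lines so that no two are parallel and no three are concurrent. A small perturbation preserves the orders at the points of T. Different curves now meet only in proper crossings, and there are at most ν² of these. An *h-crossing* has exactly h − 1 curves strictly below it. The set of the h lowest curves changes only at h-crossings, by one exchange each time. So it suffices to bound the number z of h-crossings with h ∈ Q.

Fix h ∈ Q and consider the portions of the curves that are among the h lowest. At an h-crossing, the segment of larger slope leaves this set and the other segment enters it. Trace the portions from left to right, switching to the entering segment at each h-crossing and stopping at the end of a segment. This decomposes them into at most ν concave chains, since each chain starts at the left end of a segment. Every h-crossing is a bend of exactly one of these chains, and every crossing lies on at most two of them. Doing this for all h ∈ Q gives at most qν chains, with at most 2q through any crossing.

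Represent each supporting line by the point (slope, intercept). For each of the z crossings, join the two corresponding points by a straight edge. This is a drawing of a simple graph with ν vertices, no three of them collinear. An interior point of an edge represents a line that touches the corresponding chain at its bend and otherwise lies strictly above it.

Thus, if two edges cross, one line touches two different chains γ, γ′ in this way at bends P, P′. The segment PP′ is then an edge of the upper convex hull of γ ∪ γ′. For fixed γ and γ′, these hull edges have disjoint open ranges of abscissae. At most four of the ranges contain the abscissa of an end of γ or γ′.

Over any other range both chains are defined, and their vertical order is strictly reversed from one end to the other. Their first common point in the range is a crossing of two curves, to which we charge the hull edge. A crossing is charged at most once for each pair of chains through it.

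The drawing therefore has at most 4(qν)² + (2q)²ν² pairs of crossing edges. The crossing lemma [17] states that there are Ω(z³/ν²) such pairs when z ≥ 4ν. Hence z = O(ν^{4/3} q^{2/3}). □

### 3.2. Solution Approach

Consider a system of m functions, each with at most two breaks, on a sorted set T of r points, and let 1 ≤ κ ≤ m. We compute

$$
\sigma(t)=\sum_{e\in S_\kappa(t)}f_e(t)
$$

in the form of a partition of T into intervals, with an affine formula on each.

A *state* (J, j, I, A) consists of an interval J of T, a scale j ∈ {0, 1, 2, 4, 8, …} and disjoint sets I, A ⊆ F such that:

- (a) I ⊆ S_{κ−j}(t) and S_{κ+j}(t) ⊆ I ∪ A for all t ∈ J;
- (b) no element outside A has a break in J;
- (c) |A| ≤ 4j.

We store the list A. Of I we store only its size and the affine formula for Σ_{e∈I} f_e on J. The initial state is (T, j₀, ∅, F), where j₀ is the least power of two that is at least m. A state is processed as follows.

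**Step 1: Output.** If j = 0, then A = ∅ and I = S_κ(t) throughout J. Report J and the stored formula, and finish this branch.

**Step 2: Test.** Let a, b be the ends of J, and let B ⊆ A be the set of elements with a break in J. Put h^± = κ ± ⌊3j/4⌋. Test whether

$$
|B|+\delta_{h^-}(a,b)\le j/4\quad\text{and}\quad |B|+\delta_{h^+}(a,b)\le j/4. \tag{1}
$$

**Step 3: Split or prune.** If (1) fails, then J has at least two points. Split it into two halves and process each with the same j, I and A. If (1) holds, process (J, j′, I′, A′), where

$$
j'=\lfloor j/2\rfloor,\qquad I'=\big(S_{h^-}(a)\cap S_{h^-}(b)\big)\setminus B,\qquad A'=\big(S_{h^+}(a)\cup S_{h^+}(b)\cup B\big)\setminus I'.
$$

**Proposition 5.** *Step 3 produces states, and Steps 1–3 take O(j + 1) time.*

*Proof.* Splitting clearly preserves (a)–(c). Suppose that (1) holds, and put g = ⌊j/4⌋. For every permitted j ≥ 1 we have ⌊3j/4⌋ − g = j′. Property (b) holds because B ⊆ A′.

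Let e ∈ I′. By (P), throughout J the element e precedes all elements outside S_{h⁻}(a) ∪ S_{h⁻}(b) ∪ B. This set contains e and has at most h⁻ + g = κ − j′ elements. Hence e ∈ S_{κ−j′}(t) for all t ∈ J.

Now let e ∉ I′ ∪ A′, which forces h⁺ < m. By (P), throughout J the element e follows all elements of (S_{h⁺}(a) ∩ S_{h⁺}(b)) ∖ B. There are at least h⁺ − g = κ + j′ of them, so e ∉ S_{κ+j′}(t). This proves (a).

Property (c) follows from

$$
|A'|\le \big(|S_{h^+}(a)|+g\big)-\big(|S_{h^-}(a)|-g\big)\le 2\lfloor 3j/4\rfloor+2g\le 4j'.
$$

Finally, by (a) for the old state, each of the four sets S_{h^±}(a), S_{h^±}(b) consists of I and an initial part of A of known size. Selection finds these parts in O(j) time. Since I ⊆ I′ ⊆ I ∪ A and A′ ⊆ A, the stored data can also be updated in O(j) time. □

**Proposition 6.** *The procedure takes O(m r^{1/4}) time. It also takes O((m + max_h V_h) log(2m) log(2r)) time.*

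*Proof.* Along a maximal sequence of pruning steps the scales decrease geometrically. Such a sequence starts at the initial state or just after a failed test. So the total time is O(m) plus a constant times the sum of the scales of all failed tests.

The intervals J are nodes of a balanced binary tree on T. Let Z(d, j) be the number of failed tests at depth d of this tree and at scale j. The intervals involved are pairwise disjoint, and

$$
Z(d,j)\le 2^d. \tag{2}
$$

If a test fails, then either |B| > j/8, or δ_h(a,b) > j/8 for some h ∈ {h⁻, h⁺}. Since there are at most 2m breaks, the first case occurs for at most 16m/j disjoint intervals.

In the second case, V_{h′}(J) ≥ δ_{h′}(a,b) > j/16 for every integer h′ with |h′ − h| ≤ j/16. There are at least j/16 such integers, and all satisfy |h′ − κ| ≤ j. Therefore

$$
Z(d,j)\le \frac{16m}{j}+\frac{256}{j^2}\sum_{|h-\kappa|\le j}V_h. \tag{3}
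$$

In particular, jZ(d, j) = O(m + max_h V_h). Summing over the O(log(2m)) scales and O(log(2r)) depths proves the second bound.

For the first bound, Proposition 4 and j < 2m turn (3) into Z(d, j) = O((m/j)^{4/3}). Fix d and put θ = m·2^{−3d/4}. Use (2) for j ≤ θ and the new estimate for j > θ. Since j runs over powers of two,

$$
\sum_j jZ(d,j)=O\big(\theta\,2^d+m^{4/3}\theta^{-1/3}\big)=O\big(m\,2^{d/4}\big).
$$

Summing over d ≤ log₂ r gives O(m r^{1/4}). □

We can now solve the inverse problem.

**Theorem 7.** *If F₁, …, F_p are pairwise disjoint, the inverse k-max problem can be solved deterministically in O(n^{5/4}) time and O(n) space, for every k.*

*Proof.* Sort the set T of Theorem 1, which has r ≤ 3n points. In the functions f_e^±, replace ∞ by

$$
M=1+(w_{\max}-w_{\min})\sum_e c(e).
$$

On T, every finite value of f_e^± or of C is below M. So the finite values of C are unchanged, and its infinite values become at least M. Each function now has at most two breaks. In constant time we can evaluate it and test whether it has a break in a given interval.

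Apply the procedure to (f_e⁻)_{e∈F₀} with κ = |F₀| − k + 1, and to each (f_e⁺)_{e∈F_i}, i ≥ 1, with κ = k. Since Σ_{i=0}^p |F_i| ≤ 2n, Proposition 6 bounds the total time by O(n r^{1/4}) = O(n^{5/4}).

To add up the results, keep an array of coefficient pairs indexed by T. When an interval is reported, add its formula at its first index and subtract it just after its last index. One pass of prefix sums then gives C(t) for all t ∈ T. If the minimum is at least M, the problem is infeasible. Otherwise Theorem 1 yields optimal weights.

Process the states depth first, with both halves of a split sharing the list A. At most one list is stored per scale, so the space is O(n) by (c). □

### 3.3. Improvements and Extensions

**An almost linear bound from halving lines**

A *halving line* of a planar point set of even size, with no three points collinear, passes through two of the points and bisects the others. Let H(N) be the maximum number of halving lines over such sets of at most N points. Let W(N, s) be the supremum of V_h over all T, all h, and all systems of at most N functions with at most s breaks in total.

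Consider a system without breaks, which is a family of lines, and a level h with 0 < h < |F|. Add lines far below or far above it until h becomes the middle level of at most 2N lines. Perturb the lines into general position. Each exchange counted by V_h then requires its own crossing with equally many lines above and below. By point–line duality,

$$
W(N,0)\le H(2N). \tag{4}
$$

The next result extends this estimate to functions with breaks.

**Proposition 8.** *Fix 0 < α ≤ 1. If H(N) = O(N^{1+α}), then W(m, 2m) = O(m^{1+9√α}).*

*Proof.* We first show that, for integers s ≥ 1 and ρ ≥ 2,

$$
W(N,s)\le (z+1)\,W\big(3s,\lfloor s/\rho\rfloor\big)+2sz+2W(N,0),\qquad z=\frac{2W(N,0)}{s}+\rho. \tag{5}
$$

Take a system counted by W(N, s) and a level h. Let B be the set of elements that have a break, so |B| ≤ s. Use primes for the system formed by the other elements. Then

$$
S'_{h-s}(t)\subseteq S_h(t)\subseteq S'_h(t)\cup B. \tag{6}
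$$

Give a gap (t, t′) the load δ′_h(t,t′) + δ′_{h−s}(t,t′). The total load is at most 2W(N, 0).

Scan the gaps from left to right. Cut T at a gap whenever including it would give the current interval a load above s or more than s/ρ breaks. Charge each cut to the gaps since the previous cut, including its own. These groups of gaps are disjoint, and each has load above s or more than s/ρ breaks. So there are at most z cuts.

For a resulting interval J, put

$$
P=\bigcap_{t\in J}S'_{h-s}(t),\qquad R=B\cup\bigcup_{t\in J}S'_h(t).
$$

Then |R ∖ P| ≤ |B| + s + V′_h(J) + V′_{h−s}(J) ≤ 3s. By (6), throughout J the set S_h(t) consists of P and an initial part of R ∖ P of fixed size. Hence V_h(J) ≤ W(3s, ⌊s/ρ⌋).

At a cut gap (t, t′), the inclusions (6) give

$$
\delta_h(t,t')\le\big|(S'_h(t')\cup B)\setminus S'_{h-s}(t)\big|\le 2s+\delta'_h(t,t').
$$

Adding the contributions of the intervals and the cuts proves (5).

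Now put D = 1 + ⌈α^{−1/2}⌉ and ρ = ⌈(2m)^{1/(D−1)}⌉. Then ρ ≥ 2, ρ^{D−1} ≥ 2m, and ρ^D = O(m^{1+√α}) = O(m²). By (4), there is a number Λ ≥ 1 with Λ = O(m^{2α}) such that W(N, 0) ≤ ΛN for all N ≤ 3ρ^D.

Let Y_i = W(3ρ^i, ⌊ρ^{i−1}⌋), so that Y₀ ≤ 3Λ. For 1 ≤ i ≤ D, apply (5) with N = 3ρ^i and s = ρ^{i−1}. Here z ≤ 7Λρ, and so

$$
Y_i\le 8\Lambda\rho\,Y_{i-1}+20\Lambda\rho^i .
$$

Induction gives Y_i ≤ (28Λ)^{i+1}ρ^i. Since D is a constant with D + 1 ≤ 4α^{−1/2},

$$
W(m,2m)\le Y_D=O\big(m^{8\sqrt\alpha}\cdot m^{1+\sqrt\alpha}\big).\qquad\square
$$

**Theorem 9.** *Let F₁, …, F_p be pairwise disjoint. If H(N) = O(N^{1+α}) for a fixed 0 < α ≤ 1, the algorithm of Theorem 7 runs in O(n^{1+9√α} log² n) time. In particular, if H(N) ≤ N^{1+o(1)}, it runs in O(n^{1+ε}) time for every ε > 0.*

*Proof.* By Proposition 8 and the second bound of Proposition 6, the set F_i takes O(|F_i|^{1+9√α} log² n) time. Sum over i, using Σ|F_i| ≤ 2n. The remaining work takes O(n log n) time. For the last statement, choose α with 9√α < ε. □

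The hypothesis H(N) ≤ N^{1+o(1)} is the bound announced by Gu [9]. We take its statement from [7, 14] and have not checked its proof. The algorithm itself does not use α.

**Hamming distance and fixed charges**

Nhan et al. [5] also ask about the Hamming distance. Suppose, more generally, that raising e by y > 0 costs b⁺(e) + c⁺(e)y and lowering it by y > 0 costs b⁻(e) + c⁻(e)y, with all coefficients nonnegative. An unchanged weight costs nothing. The weighted sum-type Hamming distance is the case c⁺ = c⁻ = 0.

**Corollary 10.** *Theorems 7 and 9 hold for these costs, under the same hypotheses.*

*Proof.* Insert the new costs in the middle pieces of f_e^±. These functions remain monotone and lower semicontinuous, with three pieces on the same intervals. The proof of Theorem 1 therefore applies unchanged. For M, take one more than the sum over e of b⁺(e) + b⁻(e) + (c⁺(e) + c⁻(e))(w_max − w_min). The rest of the analysis concerns arbitrary functions with at most two breaks. □

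## 4. CONCLUSIONS

For pairwise disjoint competitors, we improved the O(n² log n) bound stated in [5] to O(n^{5/4}), with an algorithm that does not need convexity. If Gu's bound on halving lines holds, the same algorithm takes O(n^{1+ε}) time for every ε > 0, which matches the Ω(n log n) lower bound up to a factor n^ε. It remains open whether almost linear time can be proved without such a bound, and whether O(n log n) time is attainable for all k.
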